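\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Hopfield teachers with extensively many patterns:\\
the exact learning curve, and generalization before pattern recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The teacher-student theory of Hopfield networks and restricted Boltzmann machines mostly concerns teachers with a fixed number of patterns. We study a teacher with $N$ binary visible units and $P=\alpha N$ patterns, from which $M=\gamma N$ examples are drawn. For the Hopfield teacher with Gaussian patterns we compute the optimal test loss, the mutual information and the optimal error on the couplings, for all $\alpha,\gamma$ and in the whole paramagnetic phase. One cubic equation determines all three, and the best estimator of the couplings is an explicit function of the Hebbian matrix of the examples. For binary patterns or binary hidden units, at sufficiently high temperature, we prove that there are two regimes. With a small dataset the optimal student generalizes along the same learning curve, although no student can find a vector correlated with a teacher pattern. With a larger dataset, still of size proportional to $N$, a positive fraction of the patterns is recovered with positive overlap.
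\end{abstract}

\section{Introduction}

How well can a machine predict new data when their source hides about as many patterns as there are neurons? Does it have to find any of these patterns in order to succeed? With one hidden pattern the second question hardly arises, since the pattern is all there is to learn. We show that with extensively many patterns the first question has an explicit answer, and that the answer to the second is no.

Alemanno, Camanzi, Manzan and Tantari \cite{ACMT} asked how many examples a restricted Boltzmann machine (RBM) needs, given its architecture and the structure of the data. In the teacher-student setting of \cite{BGST}, with one pattern, they used the fact that the posterior is again a Hopfield model \cite{Hop}. They predicted that $\gamma N$ examples drawn at a temperature $\beta^{-1}>1$ allow learning exactly when $\beta^{-1}<1+\sqrt\gamma$. Replica computations also cover two \cite{HWH} and any fixed number of hidden units \cite{TTT}, and training algorithms have been analysed rigorously at fixed width \cite{XKZ}. Boltzmann machines with spherical variables are treated in \cite{TCMF}.

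The characteristic regime of the Hopfield model is however that of extensive load \cite{AGS}. There the direct problem, the computation of the free energy, was recently solved \cite{CCM,ABCHIM}. The inverse problem has $N^2$ unknowns. They are coupled in the posterior by the $M$-th power of a spin glass partition function, a factor which is a constant when there is one binary pattern. The closest work is that of Bachschmid-Romano and Opper \cite{BO} and of Berg \cite{Berg}. Using replicas, they computed the error of estimators that fit the couplings one spin at a time, and optimized within this class; Hopfield couplings are among the examples of \cite{BO}. To our knowledge the optimum over all students has not been published at extensive load, even heuristically.

Theorem \ref{thm:1} gives this optimum. Its formulas involve the shrinkage functions of Ledoit and P\'ech\'e \cite{LP}. For Gaussian data with a rotationally invariant prior, symmetry forces the Bayes estimator to be of shrinkage type \cite{BBP}. Binary examples have no such symmetry, and the main point is to prove that no student can profit from their discreteness. Theorems \ref{thm:2} and \ref{thm:3} concern binary patterns and binary hidden units. The two regimes they establish resemble those predicted by Barbier, Camilli, Ko and Okajima \cite{BCKO} for a Gram matrix observed in additive Gaussian noise.

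The rest of this section defines the model. Section 2 states and discusses the results, and Section 3 proves them.

\medskip
The teacher has $P$ patterns $\xi^1,\dots,\xi^P\in\R^N$, the rows of a matrix $\xi$ whose entries are i.i.d., either standard Gaussian or \emph{binary} (uniform on $\{\pm1\}$). It generates $s\in\{\pm1\}^N$ with probability
\begin{equation}\label{eq:model}
\sP_\xi(s)\propto\prod_{a=1}^P\phi\Big(\frac{\xi^a\cdot s}{\sqrt N}\Big),\qquad \phi(x)=\E_\tau e^{\sqrt\beta\,\tau x},
\end{equation}
where the hidden unit $\tau$ is also either standard Gaussian or binary. Gaussian hidden units give the Hopfield model $\sP_\xi(s)\propto e^{s^\top Js/2}$, with couplings $J=\beta\xi^\top\xi/N$. Binary hidden units give the usual RBM. Let $\nu$ be the probability measure proportional to $\phi(x)e^{-x^2/2}dx$, and write its variance as $1+\theta$. Thus
\[
\theta=\frac{\beta}{1-\beta}\quad\text{(Gaussian hidden units)},\qquad\theta=\beta\quad\text{(binary hidden units)}.
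\]

The dataset $\cS$ is the $M\times N$ matrix whose rows $s^1,\dots,s^M$ are drawn independently from $\sP_\xi$. All limits are taken with $P/N\to\alpha>0$ and $M/N\to\gamma>0$. A \emph{student} is any function of $\cS$, possibly randomized. We measure generalization by the best test loss of a student who outputs a distribution $\sQ_{\cS}$:
\begin{equation}
\ell_N(M)=\min_{\sQ}\ -\frac1N\E\log\sQ_{\cS}(s^{M+1})=\frac1NH(s^{M+1}\,|\,\cS).
\end{equation}
Here $H$ is Shannon entropy, and a random guess has loss $\log2$. We measure pattern recovery through the overlap $Q(u,v)=u\cdot v/N$, by
\begin{equation}
m_N(M)=\sup\ \E\,\frac1P\sum_{a=1}^P\max_{b\le P}Q(\xi^a,y^b)^2 ,
\end{equation}
where the supremum is over students who output $P$ vectors $y^b$ of length at most $\sqrt N$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. We write $I$ for mutual information and $D$ for relative entropy.

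\section{Results}

\subsection{The learning curve at extensive load}

Assume $\alpha\theta^2<1$, put $\kappa=1+\alpha\theta$, and consider the cubic equation in $g$
\begin{equation}\label{eq:cubic}
\frac1g+\frac{\alpha}{1+\theta^{-1}-g}+\frac{\gamma}{x-g}=\kappa .
\end{equation}
On the set $\mathcal U$ of those $x>0$ for which it has a non-real root $g$, define
\begin{equation}\label{eq:defs}
\rho(dx)=\frac{\gamma\,|\im g|}{\pi|x-g|^2}\,dx,\qquad
\sigma(x)=\frac{|x-g|^2}{\gamma x},\qquad
\varphi(x)=\kappa+\frac{\gamma-1}{x}-2\re\frac{\gamma}{x-g}.
\end{equation}
If $\gamma<1$, add to $\rho$ an atom of mass $1-\gamma$ at $0$. In that case set $\sigma(0)=g_0/(1-\gamma)$, where $g_0$ is the root of \eqref{eq:cubic} in $(0,1)$ at $x=0$, and fix $\varphi(0)$ by $\int\varphi\,d\rho=\alpha\theta/(1+\theta)$. If $\gamma\ge1$ set $\varphi(0)=0$. Outside $\mathcal U$ put $\varphi=\varphi(0)$. Finally let
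\begin{equation}
\ell(\gamma)=\log2+\frac12\int\log\sigma\,d\rho,\qquad
\ell_\infty=\log2-\frac\alpha2\big(\theta-\log(1+\theta)\big).
\end{equation}

\begin{thm}\label{thm:1}
Let the patterns and the hidden units be Gaussian, and let $\beta^{-1}>1+\sqrt\alpha$. For every $\gamma>0$,
\begin{align}
\ell_N(M)&\longrightarrow\ell(\gamma)<\log2,\label{eq:t1a}\\
\frac1{N^2}I(\xi;\cS)&\longrightarrow\int_0^\gamma\big(\ell(\gamma')-\ell_\infty\big)\,d\gamma',\label{eq:t1b}\\
\min_{\hat J}\frac1N\E|J-\hat J(\cS)|^2&\longrightarrow\alpha(1+\alpha)\beta^2-\int\varphi^2d\rho .\label{eq:t1c}
\end{align}
The last limit is attained by $\hat J=\varphi(\cS^\top\cS/N)$.
\end{thm}

The condition on $\beta$, which is the same as $\alpha\theta^2<1$, describes the whole paramagnetic phase of the teacher \cite{AGS,CCM}. The number $\ell_\infty$ is the entropy per spin of the teacher. Hence $\ell(\gamma)-\ell_\infty$ is the smallest relative entropy per spin that can be achieved between teacher and student.

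Unlike the one-pattern problem, there is no minimal size of the dataset: every $\gamma>0$ lowers the test loss. The Hebbian matrix $\cS^\top\cS/N$ of the examples, which defines the posterior in \cite{ACMT}, still supplies the eigenvectors of the best estimator. Its eigenvalues have limit law $\rho$, and they have to be filtered through $\varphi$.

\subsection{Generalization without pattern recovery}

The teacher of Theorem \ref{thm:1} is unchanged by a rotation of its hidden layer, so its individual patterns cannot be identified. This symmetry disappears when the patterns are binary, as in \cite{ACMT}, or when the hidden units are. With binary hidden units the Hebbian matrix is not even a sufficient statistic. Nevertheless the learning curve is initially the same.

\begin{thm}\label{thm:2}
There is an absolute constant $c_0>0$ with the following property. Let the patterns be Gaussian or binary, and likewise the hidden units. If $\beta(1+\alpha)\le c_0$ and $0<\gamma<c_0/\beta^2$, then
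\[
\ell_N(M)\longrightarrow\ell(\gamma)<\log 2\qquad\text{and}\qquad m_N(M)\longrightarrow0 .
\]
\end{thm}

In this regime the architecture of the teacher enters only through $\alpha$ and $\theta$. The student gains an extensive amount of information on each new example without recovering any pattern. The proof shows that a pattern remains hidden even if all the others are revealed.

\subsection{Pattern recovery from a larger dataset}

\begin{thm}\label{thm:3}
Let $\beta(1+\alpha)\le c_0$, and let the patterns, the hidden units, or both be binary. There is $\gamma_1=\gamma_1(\alpha,\beta)<\infty$ such that $\liminf m_N(M)>0$ for all $\gamma>\gamma_1$. Moreover:
\begin{itemize}
\item for binary patterns and Gaussian hidden units one can take $\gamma_1=C(\alpha)/\beta^2$;
\item for binary hidden units and $\gamma>\gamma_1$ one has $\limsup\ell_N(M)<\ell_\infty\le\ell(\gamma)$.
\end{itemize}
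\end{thm}

Since $m_N$ increases with $M$, Theorems \ref{thm:2} and \ref{thm:3} prove a phase transition at a positive and finite value of $\gamma$. For the Hopfield teacher with binary patterns and fixed load, an order $N/\beta^2$ of examples is necessary and sufficient to recover patterns. This is the order predicted in \cite{ACMT} for a single pattern.

We do not locate the transition exactly, and Theorems \ref{thm:2} and \ref{thm:3} cover only part of the paramagnetic phase. Apart from $\varphi(\cS^\top\cS/N)$, the optimal students are not claimed to be efficient.

\section{Proofs}

Each theorem is proved first and is followed by the lemmas it uses. We write $\av{\cdot}$ for a Gibbs average over one or two independent replicas, and $\zeta$ for a standard Gaussian variable. Constants $c,C$ do not depend on $N$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $K=\kappa-J$. We have $\|J\|\to\beta(1+\sqrt\alpha)^2$, and
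\[
\kappa-\beta(1+\sqrt\alpha)^2=\frac{(1-\theta\sqrt\alpha)^2}{1+\theta}=:2\eps_0>0 .
\]
So the rotationally invariant event $\Omega=\{K\succeq\eps_0\}$ has probability $1-O(e^{-cN})$. We condition the teacher on $\Omega$, which changes the quantities in the statement by $o(1)$. Let $\mu$ be the limiting spectral law of $K$. By the Marchenko--Pastur theorem,
\begin{equation}\label{eq:MP}
g=\int\frac{\mu(dk)}{k-q}\quad\text{satisfies}\quad\frac1g+\frac{\alpha\beta}{1-\beta g}+q=\kappa .
\end{equation}
At $q=0$ this gives $g=1$. Differentiating and integrating in $q$, we get
\begin{equation}\label{eq:mom}
\int\frac{d\mu}{k}=1,\qquad\int\frac{d\mu}{k^2}=\frac1{1-\alpha\theta^2},\qquad\int\log k\,d\mu=\alpha\big(\theta-\log(1+\theta)\big).
\end{equation}

We compare two experiments with the same prior on $J$. In the \emph{Ising experiment} the data are $X=\cS$. In the \emph{Gaussian experiment} the $M$ rows of $X$ are independent with law $\mathcal N(0,K^{-1})$. In both we add the side information $Y_t=\sqrt t\,J+G$, where $G$ is an independent symmetric matrix with density proportional to $e^{-N\tr G^2/4}$. Put
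\[
B_t=X^\top X/N+\sqrt t\,Y_t .
\]
The chain rule and the I-MMSE identity \cite{GSV} give, for every $T>0$,
\begin{equation}\label{eq:immse}
I(J;X)=I(J;X|Y_T)+\frac N4\int_0^T\Big(\E\big|\E[J|X,Y_t]\big|^2-\E\big|\E[J|Y_t]\big|^2\Big)dt .
\end{equation}
By Lemma \ref{lem:post} and dominated convergence, the integral terms of the two experiments differ by $o(N^2)$.

To bound the first term, draw $J'$ independently from the law of $J$ given $Y_T$. Let $\mathsf C,\mathsf C'$ be the covariance matrices of one example under $J,J'$; their traces are $O(N)$. In both experiments the symmetrized relative entropy between the two laws of one example is $\frac12\tr(J-J')(\mathsf C-\mathsf C')$. By convexity of relative entropy,
\[
I(J;X|Y_T)\le\frac M4\,\E\tr(J-J')(\mathsf C-\mathsf C')\le CN^2\,\E\|J-J'\|\le\frac{CN^2}{\sqrt T},
\]
because $Y_T-\sqrt TJ$ and $Y_T-\sqrt TJ'$ both have the law of $G$. As $T$ is arbitrary, the two experiments have the same mutual information up to $o(N^2)$.

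In the Gaussian experiment the differential entropy of $X$ given $J$ is $\frac M2(N\log2\pi e-\E\log\det K)$. So Lemma \ref{lem:ent} and \eqref{eq:mom} prove \eqref{eq:t1b}. Adding $MH(s^1|J)$ and using Lemma \ref{lem:teacher}(c), we obtain
\begin{equation}\label{eq:HS}
\frac1N\sum_{j<M}\ell_N(j)=\frac{H(\cS)}{N^2}\longrightarrow\int_0^\gamma\ell(\gamma')\,d\gamma'
\end{equation}
for every $\gamma$. The sequence $\ell_N(j)$ is non-increasing in $j$. By Lemma \ref{lem:cubic}, $\ell$ is continuous and smaller than $\log2$. This proves \eqref{eq:t1a}.

Finally $\E|J|^2/N\to\alpha(1+\alpha)\beta^2$, so Lemma \ref{lem:post} at $t=0$ and Lemma \ref{lem:cubic} give \eqref{eq:t1c}. By Lemma \ref{lem:spec}, the error of $\varphi(B_0)$ has the same limit.
\end{proof}

Part (a) of the next lemma is the adaptive TAP prediction for the covariance \cite{OW}. For the Sherrington--Kirkpatrick model see \cite{EG,BSXY}.

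\begin{lemma}\label{lem:teacher}
In the setting of Theorem \ref{thm:1}, with $\mathsf C=\av{ss^\top}$ and conditionally on $\Omega$:
\begin{itemize}
\item[(a)] $\E|\mathsf C-K^{-1}|=o(\sqrt N)$;
\item[(b)] $\E\sup_{\|A\|\le1}\av{|s^\top As-\tr AK^{-1}|}=o(N)$;
\item[(c)] $H(s^1|J)/N\to\ell_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $\xi$ is not conditioned.

\emph{Second moment.} Let $s$ be uniform and $\tau\sim\mathcal N(0,(1+\theta)\mathrm{Id}_P)$. Define
\[
Z=\E_{s,\tau}\exp\big(\sqrt{\beta/N}\,\tau^\top\xi s-\beta|\tau|^2/2\big)=(1-\beta)^{P/2}\,\E_se^{s^\top Js/2},
\]
so that $\E Z=1$, and let $\av\cdot$ be the corresponding Gibbs average on $(s,\tau)$. For two replicas put $u=s\cdot s'/\sqrt N$ and $v=\tau\cdot\tau'/\sqrt N$. A Gaussian shift gives, for $f$ depending on $\xi$ and the replicas,
\begin{equation}\label{eq:shift}
\E[Z^2\av{f(\xi)}]=\E\Big[e^{\beta uv}f\big(\xi+\sqrt{\beta/N}(\tau s^\top+\tau's'^\top)\big)\Big],
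\end{equation}
where all variables on the right are independent. Choose $p>1$ with $p^3\alpha\theta^2<1$, and let $\mathcal T=\{|\tau|^2\le p(1+\theta)P\}$. Integrating over $\tau'$ and using that $u$ is subgaussian with variance proxy $1$, we find for large $N$
\begin{equation}\label{eq:Lp}
\E[e^{p\beta uv}\one_{\mathcal T}]\le\E\exp\big(p^3\theta^2Pu^2/2N\big)\le C .
\end{equation}

\emph{Negative moments.} We use an argument of Talagrand \cite{Tal}. Let $\hat Z=Z\av{\one_{\mathcal T}}$. Then $\E\hat Z\to1$. By \eqref{eq:Lp} and H\"older's inequality, $\E\hat Z^2$ and $\E|\nabla_\xi\hat Z|^2=\E[\beta uv\,e^{\beta uv}\one_{\mathcal T}\one_{\mathcal T'}]$ are bounded. So the set $\mathcal G=\{\hat Z\ge\frac12,\ |\nabla\log\hat Z|\le C\}$ has probability at least $c$. As $\log\hat Z$ is convex in $\xi$, we have $\log\hat Z\ge-\log2-C\operatorname{dist}(\xi,\mathcal G)$. Gaussian concentration gives $\E Z^{-2}\le\E\hat Z^{-2}\le C$. In particular $\E|\log Z|\le C$, and
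\begin{equation}\label{eq:Tc}
\E\av{\one_{\mathcal T^c}}\le\big(\E Z\av{\one_{\mathcal T^c}}\big)^{1/2}\big(\E Z^{-1}\big)^{1/2}\le Ce^{-cN}.
\end{equation}

\emph{A central limit theorem.} Consider the finite measure $\mathbb M(f)=\E[Z^2\av{\one_{\mathcal T}\one_{\mathcal T'}f}]$ and the variables
\[
n=s^\top Ks/N,\qquad n'=s'^\top Ks'/N,\qquad r=s^\top Ks'/\sqrt N .
\]
We claim that under $\mathbb M$, once normalized, $(n,n',r,\one_\Omega)$ has bounded moments and converges in law to $(1,1,\zeta,1)$.

With $x=\xi s/\sqrt N$ and $x'=\xi s'/\sqrt N$ we have $n=\kappa-\beta|x|^2/N$ and $r=\kappa u-\beta x\cdot x'/\sqrt N$. On the right of \eqref{eq:shift}, without the weight and given $s,s'$, the pairs $(x_a,x'_a)$ are i.i.d.\ centred Gaussian with bounded variances and covariance $O(|u|/\sqrt N)$. Together with \eqref{eq:Lp}, this bounds all moments of $u,n,n',r$ under $\mathbb M$. We may therefore restrict to bounded $u$. There the weight is bounded in $L^2$, and the indicators of $\mathcal T,\mathcal T'$ can be dropped.

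Integrate out $\tau,\tau'$ and fix $s,s'$. The pair has weight $(1-\theta^2u^2/N)^{-P/2}\to e^{\alpha\theta^2u^2/2}$, so $u$ is asymptotically $\mathcal N(0,(1-\alpha\theta^2)^{-1})$. The rows of $\xi$ become i.i.d.\ centred Gaussian with covariance $(1-\beta(ss^\top+s's'^\top)/N)^{-1}$. This matrix has two eigenvalues tending to $1+\theta$, and all the others equal $1$. Finitely many spikes below $1+\alpha^{-1/2}$ do not change the limit of the top sample eigenvalue \cite{BS}, so $\one_\Omega\to1$. Moreover $x_a$ has variance $1+\theta+o(1)$ and $\sqrt N\Cov(x_a,x_a')=(1+\theta)^2u+o(1)$. Hence $n,n'\to\kappa-\alpha\theta=1$, and $r$ is asymptotically distributed as
\[
(1-\alpha\theta^2)u-\theta\sqrt\alpha\,\zeta,
\]
with $\zeta$ independent of $u$. This variable has variance $1$, which proves the claim.

\emph{Hermite tensors.} On $\Omega$ put $y=K^{1/2}s$. Let $\mathcal H_2=y^{\otimes2}-\mathrm{Id}$ and $\mathcal H_4=y^{\otimes4}-\sum y\otimes y\otimes\mathrm{Id}+\sum\mathrm{Id}\otimes\mathrm{Id}$, where the sums run over the six and the three arrangements of the indices. For two replicas, expansion gives
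\begin{align*}
\mathcal H_2\cdot\mathcal H_2'/N&=r^2-(n+n'-1),\\
\mathcal H_4\cdot\mathcal H_4'/N^2&=r^4-6r^2(n+n'-1)+3(n+n'-1)^2+O\big((1+r^2)/N\big).
\end{align*}
By the claim, both have $\mathbb M$-integral $o(1)$ on $\Omega$. That is, $\E[\one_\Omega Z^2|\av{\one_{\mathcal T}\mathcal H_j}|^2]=o(N^{j/2})$ for $j=2,4$. The bound on $\E Z^{-2}$, the Cauchy--Schwarz inequality and \eqref{eq:Tc} yield
\[
\E\one_\Omega|\av{\mathcal H_2}|=o(\sqrt N),\qquad\E\one_\Omega|\av{\mathcal H_4}|=o(N).
\]
The first estimate is (a). For (b), it suffices to note that for real symmetric $A$
\[
(y^\top Ay-\tr A)^2=\mathcal H_4\cdot(A\otimes A)+4\mathcal H_2\cdot A^2+2\tr A^2,\qquad|A\otimes A|\le N\|A\|^2 .
\]
Finally, the entropy of $\sP_\xi$ is $N\log2+\frac P2\log(1+\theta)+\log Z-\frac12\tr J\mathsf C$. By (a), $\tr J\mathsf C=\kappa N-\tr K\mathsf C=\alpha\theta N+o(N)$ in $L^1$. This gives (c).
\end{proof}

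The next lemma applies the principle that concentration of quadratic forms determines the spectrum of a sample covariance matrix \cite{BZ}.

\begin{lemma}\label{lem:spec}
For each $t\ge0$ there are a compactly supported probability measure $\rho_t$ and a function $0\le\varphi_t\le\kappa$, the same in both experiments, such that in probability
\[
\frac1N\tr f(B_t)\to\int f\,d\rho_t,\qquad\frac1N\tr Jf(B_t)\to\int f\varphi_t\,d\rho_t
\]
for every bounded function $f$ that is continuous $\rho_t$-almost everywhere.
\end{lemma}

\begin{proof}
In the Gaussian experiment $B_t=K^{-1/2}WK^{-1/2}+tJ+\sqrt tG$, with $W$ a white Wishart matrix. The matrices $J,W,G$ are independent and rotationally invariant, and their norms are bounded with high probability. The limits therefore exist by asymptotic freeness \cite{HP}. The density $\varphi_t$ exists because $0\preceq J\preceq\kappa$.

Given $J$, replace the Gaussian examples by Ising examples one at a time. Let $\mathsf R$ be the resolvent at $z$ with the current example $x$ removed, and let $A\in\{\mathrm{Id},J\}$. Inserting $x$ changes $\tr A\mathsf R$ by
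\[
\frac{x^\top\mathsf RA\mathsf Rx/N}{1-x^\top\mathsf Rx/N},
\]
which is bounded by $\|A\|/|\im z|$. For $\im z$ large, the denominator has modulus at least $1/2$ with high probability. Given $J$, the matrix $\mathsf R$ is independent of $x$. By Lemma \ref{lem:teacher}(b) and its elementary Gaussian analogue, the change is the same for the two kinds of example up to $o(1)$ in $L^1$, uniformly over the steps. After summing, the normalized Stieltjes transforms have the same limits for large $\im z$. This determines the weak limits of both measures.
\end{proof}

We now show that the posterior mean is asymptotically a function of $B_t$ in the sense of functional calculus. The partition function in the posterior is controlled only at typical couplings. This is enough, because a sample from the posterior is distributed as the teacher.

\begin{lemma}\label{lem:post}
In both experiments and for each $t\ge0$, the matrix $\bar J=\E[J|X,Y_t]$ satisfies $\E|\bar J|^2/N\to\int\varphi_t^2\,d\rho_t$.
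\end{lemma}

\begin{proof}
Write $B=B_t$, and $\E'$ for the posterior expectation. For bounded continuous $f$ we have $\E|\bar J|^2\ge2\E\tr Jf(B)-\E\tr f(B)^2$. Approximating $\varphi_t$ by $f$ in $L^2(\rho_t)$ gives the lower bound. We prove the upper bound.

\emph{Two identities.} In the Ising experiment the density of the posterior with respect to the prior is proportional to
\[
\exp\Big(\frac N2\tr JB-\frac{Nt}4\tr J^2-M\log\sum_se^{s^\top Js/2}\Big).
\]
Let $A$ be antisymmetric. The prior is invariant under $J\mapsto e^{\eps A}Je^{-\eps A}$. The derivative of the exponent along this flow is $\frac N2\tr A([J,B]-\Delta)$, where $\Delta=\frac MN[J,\mathsf C]$. Since $J$ commutes with $K^{-1}$, Lemma \ref{lem:teacher}(a) gives
\[
\E\,\E'|\Delta|=\E|\Delta|=o(\sqrt N).
\]
In the Gaussian experiment the same formula holds with $\Delta=0$. Integrating by parts against $1$ and against $J-\bar J$, we get
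\begin{equation}\label{eq:ward}
[\bar J,B]=\E'\Delta,\qquad[\bar J,A]=\Gamma([B,A])-\mathcal E(A),
\end{equation}
where $\Gamma$ and $\mathcal E$ are the linear maps on matrices
\[
\Gamma(V)=\frac N2\E'\big[(J-\bar J)\tr((J-\bar J)V)\big],\qquad
\mathcal E(A)=\frac N2\E'\big[(J-\bar J)\tr(A\Delta)\big].
\]
The map $\Gamma$ is positive semidefinite with $\tr\Gamma\le CN^2$. Also $\E\|\mathcal E\|_1\le\frac N2\E[|J-\bar J||\Delta|]=o(N^2)$.

\emph{The mean is block diagonal.} Fix an integer $n$. Take an interval of length $L$ that contains the support of $\rho_t$ in its interior and whose dyadic subdivision points are not atoms of $\rho_t$. For $l\le n$, cut it into $2^l$ intervals $I_k$ of length $\eta=L2^{-l}$. Let $\Pi_k$ be the spectral projector of $B$ on $I_k$, let $N_k$ be its rank, and put $\bar J_k=\Pi_k\bar J\Pi_k$. Then
\begin{equation}\label{eq:block}
\E\Big|\bar J-\sum_k\bar J_k\Big|^2=o(N).
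\end{equation}
Indeed, work in an eigenbasis of $B$, with eigenvalues $\lambda_i$. The entries with $|\lambda_i-\lambda_j|\ge\delta$ contribute at most $|[\bar J,B]|^2/\delta^2$, which is $o(N)$ in probability by \eqref{eq:ward}. The other entries outside the blocks lie in rows for which $\lambda_i$ is outside the interval or within $\delta$ of a subdivision point. These are a small fraction of all rows when $\delta$ is small, and each row has norm at most $\kappa$.

\emph{The blocks are scalar.} For a linear map $T$ with singular values $\varsigma_i$ put
\[
d(T)=\sum_i\min(\varsigma_i^2,1)=\min_{T_0}\big(\operatorname{rank}T_0+|T-T_0|^2\big).
\]
Then $d(T+T')\le2d(T)+2d(T')$ and $d(T)\le\|T\|_1$, and composing with contractions does not increase $d$. Restrict the second identity in \eqref{eq:ward} to block diagonal $A$, and project it on the diagonal blocks. On this space $A\mapsto[B,A]$ has norm at most $\eta$. The singular values of $A\mapsto\sum_k[\bar J_k,A]$ are the distances between two eigenvalues of the same block $\bar J_k$, and they are at most $\kappa$. Summing their squares and writing $j_k=\tr\bar J_k/N_k$, we obtain
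\begin{equation}\label{eq:scalar}
\sum_kN_k|\bar J_k-j_k\Pi_k|^2\le C\big(d(\eta\Gamma)+\|\mathcal E\|_1\big).
\end{equation}
For $\varsigma\ge0$, the sum of $\eta^{-1}\min(\eta^2\varsigma^2,1)$ over the dyadic scales is at most $4\varsigma$. So there is a level $l\le n$, depending on the data, at which
\[
d(\eta\Gamma)\le4\eta\tr\Gamma/n\le C2^{-l}N^2/n .
\]
At this level the blocks with $N_k<2^{-l}N/\sqrt n$ have total dimension at most $N/\sqrt n$. For the others we use \eqref{eq:scalar}. This gives
\[
\sum_k|\bar J_k-j_k\Pi_k|^2\le CN/\sqrt n+C2^n\sqrt n\,\|\mathcal E\|_1/N .
\]
The quantity $\sum_kN_kj_k^2$ increases when the partition is refined. So \eqref{eq:block} and Jensen's inequality give, with the projectors of level $n$,
\[
\frac1N\E|\bar J|^2\le\E\sum_{k:\,N_k>0}\frac{(\tr J\Pi_k)^2}{NN_k}+\frac C{\sqrt n}+o(1).
\]
By Lemma \ref{lem:spec} the sum tends to $\sum_k(\int_{I_k}\varphi_td\rho_t)^2/\rho_t(I_k)\le\int\varphi_t^2d\rho_t$, where intervals of measure zero are omitted. Let $n\to\infty$.
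\end{proof}

\begin{lemma}\label{lem:cubic}
We have $\rho_0=\rho$, and $\varphi$ is a bounded version of $\varphi_0$ that is continuous $\rho$-almost everywhere. The function $\ell$ is continuous on $(0,\infty)$, and $\ell<\log2$.
\end{lemma}

\begin{proof}
We specialize the computation of \cite{LP} to the Gaussian experiment. Define $\sigma$ for now by $\frac1N\tr K^{-1}f(B_0)\to\int f\sigma\,d\rho_0$, so that $\kappa^{-1}\le\sigma\le\eps_0^{-1}$. For $\im z>0$ put
\[
g(z)=z\int\frac{\sigma\,d\rho_0}{z-x}=1+\int\frac{x\sigma\,d\rho_0}{z-x},\qquad q(z)=\frac\gamma{z-g(z)} .
\]
In this notation the generalized Marchenko--Pastur equation of \cite{LP} states that, for continuous $f$,
\begin{equation}\label{eq:LP}
\frac zN\tr f(K)(z-B_0)^{-1}\longrightarrow\int\frac{kf(k)}{k-q}\,\mu(dk).
\end{equation}
The choice $f(k)=1/k$ and \eqref{eq:MP} show that $g(z)$ solves \eqref{eq:cubic} at $x=z$. The choices $f(k)=1$ and $f(k)=k$ give
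\begin{equation}\label{eq:stj}
\int\frac{d\rho_0}{z-x}=q+\frac{1-\gamma}z,\qquad
\int\frac{(\kappa-\varphi_0)\,d\rho_0}{z-x}=\frac1z\int k\,d\mu+q\Big(q+\frac{1-\gamma}z\Big).
\end{equation}
The measure $\rho_0$ has an atom $(1-\gamma)_+$ at $0$ and a density on $(0,\infty)$, and its Stieltjes transform extends continuously to $(0,\infty)$ \cite{SC}. By comparison with a white Wishart matrix, the density is supported in
\begin{equation}\label{eq:supp}
\big[(1-\sqrt\gamma)^2/\kappa,\ (1+\sqrt\gamma)^2/\eps_0\big].
\end{equation}
Taking imaginary parts gives \eqref{eq:defs} with $g=g(x+i0)$. For $\gamma<1$, the limit $z\to0$ gives $g_0=(1-\gamma)\sigma(0)\in(0,1)$. This root is unique in $(0,1)$, since the left side of \eqref{eq:cubic} is then convex and equals $\kappa-\gamma$ at $g=1$. The value $\varphi(0)$ is fixed by $\tr J/N\to\alpha\beta$.

We must check that $g(x+i0)$ is non-real for every $x\in\mathcal U$. Solved for $z$, the cubic reads
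\[
z=g+r_0+\frac{r_1}{g-1}-\frac{r_2}{g-(\kappa\beta)^{-1}},\qquad r_0\in\R,\quad r_1,r_2>0 .
\]
For $\im z>0$ no root is real. Letting $\im z\to\infty$ shows that exactly one root lies in the lower half plane, and this root is $g(z)$. So a non-real root at $x$ is $g(x+i0)$ or its conjugate.

The roots depend continuously on $(x,\gamma)$, and the density of $\rho$ is at most $\pi^{-1}\sqrt{\gamma/(x\sigma)}\le C/\sqrt x$. Dominated convergence shows that $\ell$ is continuous. By \eqref{eq:mom} we have $\int\sigma\,d\rho=1$ and $\int x\sigma\,d\rho=\gamma/(1-\alpha\theta^2)$, whereas $\int x\,d\rho=\gamma$. So $\sigma$ is not constant, and $\int\log\sigma\,d\rho<0$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:ent}
In the Gaussian experiment the differential entropy $h(X)$ satisfies
\[
\frac{h(X)}{N^2}\longrightarrow\frac\gamma2\log2\pi e+\int_0^\gamma\big(\ell(\gamma')-\log2\big)\,d\gamma' .
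\]
\end{lemma}

\begin{proof}
Each example changes $h(X)$ by $O(N)$. Any limit is thus Lipschitz in $\gamma$ and vanishes at $0$. It suffices to show that the limit exists for $\gamma\ne1$ and to compute its derivative there. Let $\rho^+$ be the restriction of $\rho$ to $(0,\infty)$ and put
\[
V(\gamma)=\frac12\iint\log|x-x'|\,d\rho^+d\rho^++\frac{|\gamma-1|}2\int\log x\,d\rho^+ .
\]

Let $p$ be the density of $X$, and $p_0$ the density of a matrix with i.i.d.\ $\mathcal N(0,1/\kappa)$ entries. Under $p_0$, the empirical measure of the nonzero eigenvalues of $B_0$ satisfies a large deviation principle in the weak topology, with speed $N^2$ \cite[Section 5.5]{HP}. Its rate at $\rho^+$ is $\mathcal I=\frac\kappa2\int x\,d\rho-V(\gamma)+c(\gamma,\kappa)$. By rotational invariance,
\[
F=\log\frac p{p_0}=\log\E_J\Big[\det(K/\kappa)^{M/2}e^{\frac N2\tr JB_0}\Big]
\]
depends only on the eigenvalues $\lambda_i$ of $B_0$, and $0\le\partial F/\partial\lambda_i\le\kappa N/2$. Let $F_*$ be its value at the quantiles of $\rho$. Under $p$ we have $\E|F-F_*|=o(N^2)$. By monotonicity, $F\ge F_*-\eps N^2$ on every small enough weak neighbourhood $\mathcal O$ of $\rho$. Since $p(\mathcal O)\to1$, it follows that for large $N$
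\[
e^{F_*-\eps N^2}p_0(\mathcal O)\le1,\qquad e^{F_*+\eps N^2}p_0(\mathcal O)\ge\tfrac12 .
\]
Hence $F_*/N^2\to\mathcal I$, and $h(X)=-\E\log p_0-\E F=N^2(V(\gamma)+c'(\gamma,\kappa)+o(1))$. The same argument applies to the constant matrix $K=\mathrm{Id}$, for which $\sigma=1$ and the entropy is $\frac{MN}2\log2\pi e$. So it remains to show that $V'(\gamma)-\frac12\int\log\sigma\,d\rho$ depends on $\gamma$ only.

Adding an example $x$ multiplies $\det(z-B_0)$ by $1-x^\top(z-B_0)^{-1}x/N$. This factor converges in probability to $\omega(z)=1-g(z)/z$. The factor and its inverse are bounded by $1+|x|^2/(N\im z)$. Therefore
\begin{equation}\label{eq:dgamma}
\partial_\gamma\int\log|z-x|\,\rho(dx)=\log|\omega(z)| .
\end{equation}
Here $\rho$ and $\omega$ are continuous in $\gamma$, since each example is a perturbation of rank one. Define
\[
V_\eta=\frac12\iint\log|x-x'+i\eta|\,d\rho\,d\rho+\frac{\gamma-1}2\int\log|x+i\eta|\,d\rho .
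\]
Then $V_\eta\to V$ as $\eta\to0$; for $\gamma<1$ the two terms in $\log\eta$ cancel. By \eqref{eq:dgamma},
\begin{equation}\label{eq:Veta}
V_\eta'=\frac12\int\log\big(|x+i\eta|\,|\omega(x+i\eta)|^2\big)\,d\rho+\frac{\gamma-1}2\log|\omega(i\eta)| .
\end{equation}
By \eqref{eq:stj} we have $\gamma/\omega=\gamma+\int\frac{x\,d\rho}{z-x}$, while $\omega=1-\int\frac{\sigma\,d\rho}{z-x}$. Comparing imaginary parts gives
\[
|\omega(z)|^2=\gamma\int\frac{\sigma\,d\rho}{|z-x|^2}\Big/\int\frac{x\,d\rho}{|z-x|^2}.
\]
With \eqref{eq:supp}, this shows that the integrand in \eqref{eq:Veta} is bounded on the support of $\rho^+$, locally uniformly in $\gamma\neq1$. Its limit on $\mathcal U$ is $\log(\gamma\sigma)$. If $\gamma>1$, then $\omega(i\eta)\to\gamma/(\gamma-1)$. If $\gamma<1$, the atom and the last term of \eqref{eq:Veta} add up to
\[
\frac{1-\gamma}2\log|\eta\,\omega(i\eta)|\longrightarrow\frac{1-\gamma}2\log\big((1-\gamma)\sigma(0)\big).
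\]
In both cases $V'_\eta$ converges, locally boundedly, to $\frac12\int\log\sigma\,d\rho$ plus a function of $\gamma$ alone.
\end{proof}

For the remaining proofs we recall that a matrix $\xi$ with independent entries, each Gaussian or binary, satisfies $\|\xi\|\le C(1+\sqrt\alpha)\sqrt N$ with probability $1-O(e^{-cN})$, where $C$ is absolute. We call such a matrix \emph{regular}. We take $c_0$ so small that $\beta\|\xi\|^2\le N/25$ for regular $\xi$. All quantities below have polynomially bounded moments, so irregular matrices contribute $o(1)$ to expectations.

\begin{proof}[Proof of Theorem \ref{thm:2}]
We use Lindeberg's replacement scheme (see \cite{Cha}), exchanging one whole unit at each step. A unit of the teacher is replaced by one with a Gaussian pattern, a Gaussian hidden variable and inverse temperature $\theta/(1+\theta)\le\beta$. The two units have the same $\theta$, and the final machine satisfies the hypothesis of Theorem \ref{thm:1}. We claim that each step changes $H(\cS)$ by $o(N)$, uniformly over the steps. Then \eqref{eq:HS} holds for every $\gamma<c_0/\beta^2$, and $\ell_N(M)\to\ell(\gamma)$ follows as before.

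Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of $\cS$ for two consecutive machines, in either order. Let $F(\cS)$ be the logarithm of the probability of $\cS$ under the second machine, with its patterns conditioned to be regular. Then $|F|\le CN^2$. By Gibbs' inequality and the continuity of entropy in total variation,
\begin{equation}\label{eq:gibbs}
H(\mathbb P)-H(\tilde{\mathbb P})\le\E_{\tilde{\mathbb P}}F-\E_{\mathbb P}F+o(1).
\end{equation}
The function $\log\phi$ is convex and $|(\log\phi)'(x)|\le\beta|x|$. So for regular $\xi$, the function $\log\sP_\xi(s)$ extends to a convex function on $[-1,1]^N$ whose gradient has length at most $\sqrt N$. Both properties pass to the logarithm of a mixture. Hence $F$ has them in each example separately.

Condition on the $P-1$ patterns common to the two machines, and assume that they are regular. Let $\sP_0$ be the law \eqref{eq:model} built from these units alone. By convexity, $F(s)-F(s^{(i)})\le2s_i\partial_iF(s)$, where $s^{(i)}$ is $s$ with spin $i$ flipped. Lemma \ref{lem:conc} and tensorization of variance give $\Var F\le CN^2$ under $\sP_0^{\otimes M}$.

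Up to $O(e^{-cN})$ in total variation, the two conditional laws of $\cS$ have the densities $L,\tilde L$ of Lemma \ref{lem:unit} with respect to $\sP_0^{\otimes M}$. Both densities have mean one. So the right side of \eqref{eq:gibbs} is at most
\[
CN\sup_{\sP_0}\|L-\tilde L\|_{L^2}+o(1)=o(N).
\]
This proves the claim.

Now fix a pattern $w=\xi^a$, and reveal all the others. Let $L_w$ be the likelihood ratio of Lemma \ref{lem:unit}, and let $\E_0$ be the expectation under $\sP_0^{\otimes M}$. For any student's output $y$ with $|y|\le\sqrt N$, up to exponentially small terms,
\[
\E\,Q(w,y)^8\le\E_0\big|\E_w[L_w\,(w/\sqrt N)^{\otimes8}]\big|
\le\big(\E[(1+\chi)^MQ(w,\tilde w)^8]\big)^{1/2}\le CN^{-2}.
\]
Here $\tilde w$ is an independent copy of $w$, and we used Lemma \ref{lem:unit}(a) and $\E Q(w,\tilde w)^{16}\le CN^{-8}$. Summing over the $P$ outputs gives $\E\max_bQ(\xi^a,y^b)^8\le C/N$. Hence $m_N\to0$.
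\end{proof}

For a function on a discrete cube put $|\nabla_+f|^2(s)=\sum_i(f(s)-f(s^{(i)}))_+^2$.

\begin{lemma}\label{lem:conc}
Consider a machine with any number of hidden units, each Gaussian or binary and each with its own inverse temperature at most $\beta$. If $\beta\|\xi\|^2\le N/25$, then its visible law satisfies, with an absolute constant $C$,
\begin{equation}\label{eq:conc}
\Var f\le C\av{|\nabla_+f|^2},\qquad\av{e^{f-\av f}}\le\av{e^{C|\nabla_+f|^2}},\qquad\av{e^{u\cdot s}}\le e^{C|u|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Integrate out the Gaussian hidden units. The remaining spins form an Ising model whose interaction matrix has norm at most $\frac1{25}+\frac15<\frac14$. After adding $\frac14\mathrm{Id}$, it is positive semidefinite with norm at most $\frac12$. For an Ising model on $n$ spins with interaction $0\preceq A\prec\mathrm{Id}$, the Glauber dynamics has modified log-Sobolev constant at least $(1-\|A\|)/n$ \cite{AJKPV}. Its Dirichlet form at $(e^f,f)$ is at most $\av{|\nabla_+f|^2e^f}/n$. Therefore
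\begin{equation}\label{eq:mlsi}
\av{fe^f}-\av{e^f}\log\av{e^f}\le C\av{|\nabla_+f|^2e^f}.
\end{equation}
Linearizing gives the first inequality in \eqref{eq:conc}. The second follows from \eqref{eq:mlsi} by \cite[Theorem 2.1]{BG}. The third is a special case of the second, as $\av s=0$.
\end{proof}

Inequality \eqref{eq:mlsi} and its consequences hold in particular for a binary pattern. With the usual gradient they hold for a Gaussian vector conditioned to a ball, whose law is strongly log-concave. They also hold for products of these laws.

The next lemma is a second moment computation of the kind used for spiked matrices \cite{PWBM}. A \emph{unit} is a pair $(w,\phi)$, with $\phi$ as in \eqref{eq:model} at an inverse temperature at most $\beta$. The pattern $w$ is either binary, or Gaussian conditioned on $|w|\le2\sqrt N$.

\begin{lemma}\label{lem:unit}
Let $\av\cdot$ be the average under a law $\sP_0$ that satisfies \eqref{eq:conc}. Let $(w,\phi)$ and $(\tilde w,\tilde\phi)$ be independent units with the same $\theta$. Put $x=w\cdot s/\sqrt N$, $\tilde x=\tilde w\cdot s/\sqrt N$ and
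\[
L_w(\cS)=\prod_{\mu=1}^M\frac{\phi(w\cdot s^\mu/\sqrt N)}{\av{\phi(x)}},\qquad L=\E_wL_w,\qquad
\chi=\frac{\Cov(\phi(x),\tilde\phi(\tilde x))}{\av{\phi(x)}\av{\tilde\phi(\tilde x)}},
\]
where the covariance is under $\sP_0$. Define $\tilde L$ in the same way. If $\beta\le c_0$ and $\gamma\beta^2\le c_0$, then uniformly in $\sP_0$:
\[
\text{(a) }\ \E(1+\chi)^{2M}\le C;\qquad\qquad\text{(b) }\ \|L-\tilde L\|_{L^2(\sP_0^{\otimes M})}\to0 .
\]
\end{lemma}

\begin{proof}
The constants $c,C$ in this proof are absolute. Write $\phi=1+\beta f$ and $\tilde\phi=1+\beta\tilde f$. The function $f$ and its first four derivatives are bounded by $C(1+x^4)e^{\beta x^2/2}$. By \eqref{eq:conc}, if $c_0$ is small, they have bounded eighth moments under $\sP_0$, uniformly in $|w|\le2\sqrt N$. The overlap $R=Q(s,s')$ satisfies $\av{R^{2j}}\le C_jN^{-j}$.

\emph{Kernels.} For a function $\psi$ let $\Phi_\psi=\E_w[\psi(x)\psi(x')]$, where $x'=w\cdot s'/\sqrt N$. This is a function of $R$. Let $\bar\Phi_\psi$ be the same kernel with $\psi(x)-\av{\psi(x)}$ in place of $\psi(x)$. It is obtained from $\Phi_\psi$ by centring in both variables, so in $L^2(\sP_0^{\otimes2})$
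\begin{equation}\label{eq:centre}
\|\bar\Phi_\psi\|_{L^2}\le\|\Phi_\psi(R)-\Phi_\psi(0)\|_{L^2}.
\end{equation}
Removing the conditioning on $w$ changes the kernels by $O(e^{-cN})$, which we ignore. If $\Lambda$ is the cumulant generating function of one entry of $w$, then
\[
\E_we^{px+p'x'}=e^{U_++RU_-},\qquad
U_\pm=\frac N2\Big[\Lambda\Big(\frac{p+p'}{\sqrt N}\Big)\pm\Lambda\Big(\frac{p-p'}{\sqrt N}\Big)\Big].
\]
Since $\Lambda$ is even and $0\le\Lambda''\le1$, we have $0\le U_+\le(p^2+p'^2)/2$ and $|U_-|\le|pp'|$. Moreover $U_+\to(p^2+p'^2)/2$ and $U_-\to pp'$. Write $\phi(x)=\E_pe^{px}$, with $p$ symmetric and of order $\sqrt\beta$. Then
\begin{equation}\label{eq:kernel}
\Phi_\phi(R)=\E_{p,p'}[e^{U_+}\cosh RU_-],\qquad\Phi_{\phi'}(R)=\E_{p,p'}[pp'e^{U_+}\sinh RU_-].
\end{equation}
It follows that $|\Phi_f(R)-\Phi_f(0)|\le CR^2$, $|\Phi_{f'}|\le C|R|$ and $|\Phi_{f''}|\le C$. By \eqref{eq:centre}, $\|\bar\Phi_f\|_{L^2}\le C/N$. The same bounds hold for the second unit.

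\emph{Proof of (a).} Let $k(w,\tilde w)=\Cov(f(x),\tilde f(\tilde x))$. Since $\phi,\tilde\phi\ge1$, we have $|\chi|\le\beta^2|k|$. Also $\E_wk=0$, because $\E_wf(x)$ does not depend on $s$. Define a vector $V\in\R^{N+1}$ by
\[
V_0=\Cov(f''(x),\tilde f(\tilde x)),\qquad V_i=\Cov(s_if'(x),\tilde f(\tilde x)).
\]
The first three derivatives of $k$ in $w_i$ are $V_i/\sqrt N$, $V_0/N$ and $O(N^{-3/2})$. So the gradient of $\pm k$ in $w$, usual or discrete, has squared length at most $C(N|V|^2+1)/N^2$. By the kernel bounds,
\[
\E|V|^2=\av{(\Phi_{f''}+NR\,\Phi_{f'})\,\bar\Phi_{\tilde f}}\le C/N .
\]
For a unit vector $e$, H\"older's inequality shows that $e\cdot V$ has gradient of length $O(N^{-1/2})$ in $(w,\tilde w)$. Its second derivative in each coordinate is $O(1/N)$. Taking $e=V/|V|$ at the point considered, the usual or one-sided discrete gradient of $|V|$ is $O(N^{-1/2})$. The second inequality in \eqref{eq:conc}, for the law of $(w,\tilde w)$, gives $\E e^{cN|V|^2}\le C$. The same inequality in $w$ alone now gives, for a small absolute $\lambda>0$,
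\[
\E e^{\pm\lambda Nk}\le\E e^{C\lambda^2(N|V|^2+1)}\le C .
\]
Since $0<(1+\chi)^{2M}\le e^{2M\beta^2|k|}$, part (a) holds as soon as $c_0<\lambda/2$.

\emph{Proof of (b).} Let $\mathsf a=\frac12\E\phi''(\zeta)=\frac\theta2\E\phi(\zeta)$ and $\psi(x)=\phi(x)-\mathsf ax^2$. By the generating function above, the kernels $\Phi_\phi$, $\E_w[\phi(x)x'^2]$ and $\E_w[x^2x'^2]$ are even in $R$. Their coefficients of $R^2$ tend to $2\mathsf a^2$, $2\mathsf a$ and $2$, and their remainders are $O(R^4)$. So $\Phi_\psi(R)-\Phi_\psi(0)=o(1)R^2+O(R^4)$, and $\|\bar\Phi_\psi\|_{L^2}=o(1/N)$. For any two functions,
\[
\E\Cov(\psi_1(x),\psi_2(\tilde x))^2=\av{\bar\Phi_{\psi_1}\bar\Phi_{\psi_2}},
\]
where each kernel is computed with its own unit. We may therefore replace $\phi$ and $\tilde\phi$ by their quadratic parts in the numerator of $\chi$, with an error $o(1/N)$ in $L^2$. By \eqref{eq:kernel}, also $\av{\phi(x)}\to\E\phi(\zeta)$ in $L^2$. Thus $N\chi-\theta^2\mathsf p/4\to0$ in probability, where
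\[
\mathsf p=N\Cov(x^2,\tilde x^2)=\frac1N\sum_{i\ne j,\ k\ne l}\Cov(s_is_j,s_ks_l)\,w_iw_j\tilde w_k\tilde w_l .
\]
This is a multilinear polynomial of degree four, with variance at most $CN^2\av{R^4}\le C$. The influence of $w_i$, that is, the sum of the squared coefficients of the monomials containing it, is at most
\[
\frac C{N^2}\sum_{j,k,l}\Cov(s_is_j,s_ks_l)^2\le CN\av{|R|^3}\le\frac C{\sqrt N}.
\]
The same bound holds for $\tilde w_i$. For multilinear polynomials of bounded degree and variance with vanishing influences, the invariance principle \cite{MOO} says that exchanging binary and Gaussian inputs changes the law by $o(1)$ in the weak topology. Part (a) gives uniform integrability. So $\E_0[L\tilde L]=\E(1+\chi)^M$ does not depend on the types of the two units, up to $o(1)$. The same computation applies to $\E_0L^2$ and $\E_0\tilde L^2$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
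The student draws $\xi'$ from the posterior given $\cS$. The joint law of $(\xi,\xi',\cS)$ is symmetric in $\xi$ and $\xi'$. Let $\sQ$ be the law of $s^1$ given $(\xi,\xi')$. The examples are independent given $\xi$, and $\xi'$ depends on $\xi$ only through $\cS$. Therefore
\begin{equation}\label{eq:pin}
\E D(\sQ\|\sP_{\xi'})=\E D(\sQ\|\sP_\xi)=I(s^1;\xi'|\xi)\le\frac{I(\cS;\xi'|\xi)}M\le\frac{I(\xi;\cS)}M .
\end{equation}
In each case below we find outputs $y^b$ whose overlap matrix with the teacher has bounded norm, for regular $\xi,\xi'$, and satisfies
\begin{equation}\label{eq:goal}
\E\sum_{a,b}Q(\xi^a,y^b)^4\ge cN .
\end{equation}
This suffices, because then $\sum_bQ(\xi^a,y^b)^4\le C\max_bQ(\xi^a,y^b)^2$.

\medskip
\emph{Binary hidden units.} Let $Y=\xi+G/\gamma$, where $G$ now has i.i.d.\ standard Gaussian entries. Since $\log\cosh$ is Lipschitz, $D(\sP_\xi\|\sP_Y)\le2\sqrt{\beta P}\,\|G\|/\gamma$. Hence
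\begin{equation}\label{eq:Ibound}
I(\xi;\cS)\le I(\xi;Y)+M\,\E D(\sP_\xi\|\sP_Y)\le\frac{PN}2\log(1+\gamma^2)+\frac{CMN}\gamma .
\end{equation}
For large $\gamma$ the right side of \eqref{eq:pin} is thus an arbitrarily small multiple of $N$.

We next find the law of $x=\xi^a\cdot s/\sqrt N$. Let $\av\cdot_0$ be the average for a machine built from any set of the other units. Its overlap tends to $0$ by \eqref{eq:conc}. The two-dimensional central limit theorem then gives $\av{\psi(x)}_0\to\E\psi(\zeta)$ in $L^2$, for continuous $\psi$ of at most exponential growth. Since adding the unit tilts by $\phi(x)$, we get $\av{\psi(x)}\to\int\psi\,d\nu$ under $\sP_\xi$. Here $\nu$ is the law of $\zeta+\sqrt\beta\,\tau$, whose fourth cumulant is $-2\beta^2$. Computing the partition function by adding the units one at a time, we also get
\[
\frac{H(s^1|\xi)}N\longrightarrow\log2-\alpha D(\nu\|\mathcal N(0,1))=\ell_\infty-\alpha D(\nu\|\mathcal N(0,1+\theta))<\ell_\infty .
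\]
As $\ell_N(M)\le H(\cS)/(MN)=H(s^1|\xi)/N+I(\xi;\cS)/(MN)$, the assertion on the test loss follows from \eqref{eq:Ibound}. The inequality $\ell_\infty\le\ell(\gamma)$ follows from Theorem \ref{thm:1} and Lemma \ref{lem:teacher}(c).

Let $\mathcal K$ be the fourth cumulant tensor of $\sP_\xi$, and let $T=\sum_b(\xi'^b/\sqrt N)^{\otimes4}$. Apply Lemma \ref{lem:cum} given $(\xi,\xi')$, with the laws $\sP_\xi,\sP_{\xi'}$, with $s=s'=s^1$ and with $A=A'=\xi'/\sqrt N$. By \eqref{eq:pin}, for large $\gamma$ and $N$,
\begin{equation}\label{eq:KT}
\E[\mathcal K\cdot T]\le-\beta^2P .
\end{equation}

We claim that $|\mathcal K|^2\le CN$ for regular $\xi$. By \eqref{eq:conc}, $\|\mathsf C\|\le C$ and $\Var(s^\top As)\le C|A|^2$. For a symmetric tensor $U$ of order three, let $f(s)=U[s,s,s]-3U[s,\mathsf C]$. Then $\av f=0$, $\av{s_if}=\mathcal K[e_i,U]$, and
\[
f(s)-f(s^{(i)})=6s_iU[e_i,ss^\top-\mathsf C]-12U[e_i,e_i,s]+8s_iU_{iii}.
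\]
Another application of \eqref{eq:conc} gives $\av{f^2}\le C|U|^2$. Hence $\sum_i\mathcal K[e_i,U]^2\le\|\mathsf C\|\av{f^2}\le C|U|^2$. So $\mathcal K$, as a map into $\R^N$, has bounded norm and rank at most $N$. This proves the claim.

Since $\xi$ and $\xi'$ are independent given $\cS$, we can replace $T$ by $\E[T|\cS]$ in \eqref{eq:KT}. The Cauchy--Schwarz inequality yields
\[
\E\sum_{a,b}Q(\xi^a,\xi'^b)^4=\E\big|\E[T|\cS]\big|^2\ge cN .
\]
This is \eqref{eq:goal} with $y^b=\xi'^b/2$, replaced by $0$ in the exponentially rare case that it is too long.

\medskip
\emph{Binary patterns and Gaussian hidden units.} Here all constants depend on $\alpha$ only. Put $\Psi(J)=\log\sum_se^{s^\top Js/2}$. For regular $\xi,\xi'$ we have
\begin{equation}\label{eq:strong}
D(\sQ\|\sP_\xi)+D(\sQ\|\sP_{\xi'})\ge\Psi(J)+\Psi(J')-2\Psi\Big(\frac{J+J'}2\Big)\ge c|J-J'|^2 .
\end{equation}
The first inequality comes from minimizing over $\sQ$. For the second, let $J''$ lie between $J$ and $J'$, and note that $A=J-J'$ has zero diagonal. Under the model with couplings $J''$, draw a field $u\sim\mathcal N(J''s,J'')$. Given $u$, the spins are independent with means $\tanh u_i$. By Lemma \ref{lem:conc}, $\E u_i^2\le C$. Therefore
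\[
\Var(s^\top As)\ge4\sum_{i<j}A_{ij}^2\,\E[\cosh^{-2}u_i\cosh^{-2}u_j]\ge c|A|^2 ,
\]
which proves \eqref{eq:strong}. Since $I(\xi;\cS)\le PN\log2$, we conclude from \eqref{eq:pin} that
\[
\E|\xi^\top\xi-\xi'^\top\xi'|^2\le\eps N^3,\qquad\eps=C/(\gamma\beta^2).
\]

Let $v_i,v_i'\in\{\pm1\}^P$ be the columns of $\xi,\xi'$. Let $W_i,W_i'$ be the matrices of the first $i-1$ columns, and let $\mathcal F_i$ be the $\sigma$-field they generate. The pairs $(v_i,v_i')$ are exchangeable, so for every $i$
\begin{equation}\label{eq:col}
\E|W_i^\top v_i-W_i'^\top v_i'|^2\le\eps N^2 .
\end{equation}
We show that for some large $i$, both $v_i$ and $v_i'$ are nearly uniform given $\mathcal F_i$.

Fix $\delta\in(0,\frac12)$ and let $n=\lceil\delta N\rceil$. Let $u\in\{0,\pm2\}^P$ have at least $\delta P$ nonzero entries. If $|W_{n+1}'^\top u|\le2\eta N$, then at least half of the $n$ independent variables $v_j'\cdot u$ have modulus at most $3\eta N/\sqrt n$. For large $N$ this has probability at most $2^n(C\eta/\delta)^{n/2}$. Choose $\eta=\eta(\alpha,\delta)$ so small that the union bound over the at most $3^P$ vectors $u$ tends to $0$. Then with high probability, for all $i>n$, the set
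\[
\{v\in\{\pm1\}^P:\ |W_i^\top v_i-W_i'^\top v|\le\eta N\}
\]
has Hamming diameter less than $\delta P$. This set is determined by $v_i$ and $\mathcal F_i$. By \eqref{eq:col} it contains $v_i'$ with probability at least $1-\eps/\eta^2$. Writing $h_2$ for the binary entropy, we obtain for $i>n$
\[
H(v_i'|v_i,\mathcal F_i)\le P\big(h_2(\delta)+\eps/\eta^2+o(1)\big).
\]
Since $H(\xi,\xi')\ge H(\xi)=PN\log2$, the chain rule gives
\[
\sum_{i=1}^N\big(P\log2-H(v_i|\mathcal F_i)\big)\le\sum_{i=1}^NH(v_i'|v_i,\mathcal F_i)\le PN\delta',\qquad\delta'=\delta+h_2(\delta)+\frac{\eps}{\eta^2}+o(1).
\]
The same holds with $v_i$ and $v_i'$ exchanged. So there is $i\ge N/2+1$ such that the laws of $v_i$ and $v_i'$ given $\mathcal F_i$ both have mean relative entropy at most $5P\delta'$ from the uniform law.

Apply Lemma \ref{lem:cum} given $\mathcal F_i$ to the pair $(v_i,v_i')$, with both reference laws uniform and with
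\[
A=W_i'W_i^\top/N,\qquad A'=W_i'W_i'^\top/N .
\]
By \eqref{eq:col}, $\E|Av_i-A'v_i'|^2\le C\eps N+o(1)$. The two cumulants are $c_b=-2\sum_aA_{ba}^4$ and $c_b'\le-2A_{bb}'^4\le-\frac18$. Choosing first $\delta$ and then $\eps$ small, depending only on $\alpha$, we get $\E\sum_{a,b}A_{ba}^4\ge P/32$. Finally $A_{ba}=Q(\xi^a,y^b)$, where $y^b$ is $\xi'^b$ with its coordinates from $i$ onwards set to zero. This proves \eqref{eq:goal} whenever $\gamma\beta^2\ge C(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:cum}
Let $\sP,\sP'$ be symmetric laws on a cube of dimension $O(N)$ that satisfy \eqref{eq:conc}. Let $A,A'$ be matrices with $P$ rows and bounded norm. Let $c_b$ be the fourth cumulant of $(As)_b$ under $\sP$, and $c_b'$ that of $(A's)_b$ under $\sP'$. For any pair of random configurations $(s,s')$ with marginals $\sQ,\sQ'$, and any $\eps>0$,
\[
\frac1P\sum_b|c_b-c_b'|\le\eps+\frac{C_\eps}N\Big(D(\sQ\|\sP)+D(\sQ'\|\sP')+\E|As-A's'|^2\Big).
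\]
\end{lemma}

\begin{proof}
Let $\psi$ be smooth with compact support, and let $f(s)=\sum_b\pm\psi((As)_b)$ with arbitrary signs. Then $|\nabla f|^2\le CN$ and $|\partial_i^2f|\le C$, so $|\nabla_+f|^2\le CN$. By \eqref{eq:conc} and the variational formula for relative entropy, $\E_{\sQ}f-\E_{\sP}f\le C\sqrt{ND(\sQ\|\sP)}$. The same holds for the primed objects. Let $\delta N$ denote the bracket in the statement. Optimizing the signs and using that $\psi$ is Lipschitz, we get
\[
\frac1P\sum_b\big|\E_{\sP}\psi((As)_b)-\E_{\sP'}\psi((A's)_b)\big|\le C_\psi\sqrt\delta .
\]
Under $\sP$ and $\sP'$ these coordinates are centred and uniformly subgaussian. So their second and fourth moments are approximated, uniformly in $b$, by expectations of such functions $\psi$. The inequality $C\sqrt\delta\le\eps+C^2\delta/\eps$ concludes the proof.
\end{proof}

\end{document}
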